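\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bussproofs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\der}{{\rhd}\,}

\title{A direct proof of the termination and soundness of MASSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Domenico, Greco and Palmigiano showed that, on every definite analytic
inductive formula of classical modal logic, the algorithm MASSA terminates with
a geometric rule for the labelled calculus G3K and a cut-free derivation of the
formula, and that the geometric axiom of the rule is the first-order
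correspondent of the formula. We give a short, self-contained proof of this
theorem. Termination follows by counting the formulas in a sequent.
Correspondence follows from one structural induction, applied to a valuation
defined by the algorithm's own derivations. Neither SCAN nor ALBA is used. We
keep the original preprocessing of the input, and make explicit one convention
that the theorem needs: different copies of a PIA subformula receive different
fresh labels.
\end{abstract}

\tableofcontents

\section{Introduction}

Negri \cite{Negri} showed that the labelled calculus G3K for the modal logic $K$
can be extended, without losing cut admissibility, by rules expressing geometric
conditions on Kripke frames. Her method starts from the frame condition. The
algorithm MASSA, due to De Domenico and Greco \cite{DG}, starts from a modal
axiom and finds the rule by proof search. The main theorem about MASSA
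\cite{DG,DGP} says that it succeeds on every definite analytic inductive formula,
and that the condition it finds is the first-order correspondent of that formula.

Both earlier proofs of which we are aware pass through a second formalism. The
one in \cite{DG} uses a translation into a calculus in the language of the
correspondence algorithm ALBA \cite{CP}. The one given by De Domenico, Greco and
Palmigiano in \cite[Sections 5 and 6]{DGP} uses the quantifier elimination
algorithm SCAN \cite{GO}. It puts the standard translation of the negated input
in clause form, proves that SCAN terminates on these clauses, proves separately
that MASSA terminates by a lexicographic measure on residues, matches the two
outputs, and appeals to the correctness of SCAN.

In the present paper we argue about MASSA alone, using two observations. First,
each sequent in its forward search has exactly one more formula than it has
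critical occurrences. With the dependency order on variables, this bounds the
whole search space. Second, if the output condition fails in a frame, then the
input is refuted by making each variable true exactly where the search can derive
it. This valuation is defined for all variables at once, and its verification
does not mention the dependency order. We use no result of correspondence theory,
not even the existence of a first-order correspondent. The ideas behind the two
observations come from linear logic and from the semantics of Horn clauses, and
are credited in Section~\ref{sec:conclusions}.

As in \cite{DGP}, inputs are preprocessed by distributivity. We also require that
a PIA subformula used twice in a derivation get fresh labels each time. This is
not spelled out in \cite{DGP}, but the theorem fails without it
(Example~\ref{ex:copies}). The completeness of SCAN for analytic inductive
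formulas, an intermediate result of \cite{DGP}, is neither needed nor reproved.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:massa} recalls the
algorithm, and Section~\ref{sec:examples} illustrates it. The whole proof is in
Section~\ref{sec:proof}. Section~\ref{sec:extending} records two extensions, and
Section~\ref{sec:conclusions} discusses related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{The labelled calculus G3K}

Sequents of G3K are made of finite sets of \emph{labelled formulas} $y:A$ and
\emph{relational atoms} $yRz$ and $y=z$. To avoid dual cases, we write formulas
in negation normal form (NNF), and we display a formula $y:A$ of the precedent in
the succedent, as the NNF of $\neg A$ with label $y$. The \emph{literals} $p$ and
$\neg p$ are treated as atomic; in particular, an ``occurrence of $p$'' is always
an unnegated one. A sequent now has the form $\cQ\vdash\Delta$, where $\cQ$
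consists of relational atoms, and the rules we need are these:
\[
\frac{}{\cQ,\,y=z\vdash\Delta,\,y:\neg p,\,z:p}\;(\mathrm{Id}_=)
\]
\[
\frac{\cQ\vdash\Delta,\,y:A,\,y:B}{\cQ\vdash\Delta,\,y:A\vee B}\;(\vee)
\qquad\qquad
\frac{\cQ,\,yRz\vdash\Delta,\,z:A}{\cQ\vdash\Delta,\,y:\Box A}\;(\Box)
\]
\[
\frac{\cQ\vdash\Delta,\,y:A\qquad \cQ\vdash\Delta,\,y:B}
     {\cQ\vdash\Delta,\,y:A\wedge B}\;(\wedge)
\qquad\qquad
\frac{\cQ,\,yRz\vdash\Delta,\,y:\Diamond A,\,z:A}
     {\cQ,\,yRz\vdash\Delta,\,y:\Diamond A}\;(\Diamond)
\]
In $(\Box)$, the label $z$ does not occur in the conclusion.

This is only a change of notation. The rule $(\vee)$ stands for $\vee_R$,
$\wedge_L$ and $\to_R$; $(\Box)$ for $\Box_R$ and $\Diamond_L$; $(\wedge)$ for
$\wedge_R$, $\vee_L$ and $\to_L$; and $(\Diamond)$ for $\Diamond_R$ and $\Box_L$.
Negation steps become invisible. Finally, $(\mathrm{Id}_=)$ is the sequent
$y=z,\,y:p\vdash z:p$ in a context, which G3K obtains from an initial sequent by
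one replacement of equals.

A sequent $\cQ\vdash\Delta$ is \emph{valid} in a frame $(W,R)$ if, for every
valuation and every assignment of worlds to labels satisfying $\cQ$, some member
of $\Delta$ is true. By the truth clauses of the connectives, all the rules above
preserve validity in a frame, and $(\vee)$ and $(\Box)$ also preserve it from
conclusion to premise.

A \emph{geometric axiom} is a sentence
$\forall\bar x\,(P\to\bigvee_{i}\exists\bar y_i\,F_i)$, where $P$ and the finitely
many $F_i$ are conjunctions of relational atoms. We identify such a conjunction
with the set of its conjuncts. The \emph{geometric rule} of this axiom has the
premises $\cQ,P,F_i\vdash\Delta$ and the conclusion $\cQ,P\vdash\Delta$, the
$\bar y_i$ being fresh labels. An empty disjunction is $\bot$, and gives a rule
without premises.

\subsection{Analytic inductive formulas}

\begin{definition}\label{def:ai}
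A formula $\varphi$ in NNF is \emph{definite analytic inductive} if it is built by
$\vee$ and $\Box$ from formulas $\theta_1,\dots,\theta_m$, each built from
literals by $\wedge$ and $\Diamond$, and its variables can be listed as
$p_1,\dots,p_n$ so that:
\begin{enumerate}[(H1)]
\item each $\theta_h$ contains at most one occurrence of a negated variable;
\item if $\theta_h$ contains both $\neg p_i$ and $p_j$, then $i<j$.
\end{enumerate}
The outer $\vee,\Box$-part is the \emph{Skeleton}. The occurrences
$\theta_1,\dots,\theta_m$ are the maximal PIA subformulas, which we call
\emph{blocks}. The occurrences of negated variables are the \emph{critical} ones.
\end{definition}

This is the form in which MASSA receives its input
\cite[Sections 2.2 and 3]{DGP}. Disjunctions inside PIA subformulas have been
moved into the Skeleton by distributing $\wedge$ and $\Diamond$ over them, and
$p_1,\dots,p_n$ is a decreasing enumeration for a linear extension of the
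dependency order. The definition by signed trees also allows an order-type to
declare $p$ critical instead of $\neg p$. This gives nothing new: exchanging $p$
and $\neg p$ preserves validity in each frame, and changes the output rule only
by reversing some equations.

\section{The algorithm MASSA}\label{sec:massa}

Fix $\varphi$ as in Definition~\ref{def:ai}. From now on, subformulas of $\varphi$
are taken as occurrences. We recall the five steps of \cite[Section 3]{DGP} in
our notation.

\begin{enumerate}[(i)]
\item \textbf{The identity sequent.}
Expand $x:\varphi\vdash x:\varphi$ down to atoms, with a new label for each modal
operator. This recursion on $\varphi$ produces one leaf for each occurrence of a
literal. The leaf records the label of that occurrence and the relational atoms
of the modal operators in whose scope it lies.

\item \textbf{Atomic cuts and PIA parts.}
Cut these leaves against each other. This pairs every occurrence of $\neg p$ with
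every occurrence of $p$, and equates their labels. If the complement of a literal
does not occur in $\varphi$, that literal is paired with $\top$ instead. We regard
this $\top$ as a \emph{dummy} occurrence of the missing complement, belonging to
no block.

Starting from these pairs, search forwards with the context-splitting versions of
$(\wedge)$ and $(\Diamond)$, building subformulas of blocks. The relational atoms
required by $(\Diamond)$ are already in the leaves, so we can leave the labels
aside until step~(iv). The search thus generates the \emph{PIA-derivations},
given by
\[
\frac{}{\neg p,\;p}
\qquad\qquad
\frac{\Gamma,\,A\qquad\Gamma',\,B}{\Gamma,\,\Gamma',\,A\wedge B}
\qquad\qquad
\frac{\Gamma,\,A}{\Gamma,\,\Diamond A}
\]
where a leaf is any of the pairs above, and $A\wedge B$ and $\Diamond A$ are
subformulas of blocks. Here sequents are multisets, and copies of the same
subformula are kept apart and tracked separately. An \emph{attempt} is a
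PIA-derivation whose conclusion consists of blocks and dummies. Collect all
attempts.

\item \textbf{The Skeleton.}
Apply $(\vee)$ and $(\Box)$ backwards from ${}\vdash x:\varphi$, reaching the
sequent
\[
\cR\vdash\Theta,\qquad\text{where }\Theta=\{x_1:\theta_1,\dots,x_m:\theta_m\}.
\]
Let $\bar x$ list $x$ and the labels introduced in this step.

\item \textbf{Merging.}
An attempt with a dummy has $\top$ in its succedent. It contributes a trivial
premise to the rule and the disjunct $\bot$ to the axiom, so we omit it. Call a
PIA-derivation \emph{proper} if it has no dummy. A \emph{labelling} of a proper
PIA-derivation in a set $X$ attaches elements of $X$ to its formulas so that the
steps take the forms
\begin{equation}\label{eq:labelled}
\frac{}{u:\neg p,\;v:p}
\qquad\quad
\frac{\Gamma,\,u:A\qquad\Gamma',\,u:B}{\Gamma,\,\Gamma',\,u:A\wedge B}
\qquad\quad
\frac{\Gamma,\,v:A}{\Gamma,\,u:\Diamond A}.
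\end{equation}
Its \emph{constraints} are $u=v$ for each leaf and $uRv$ for each
$\Diamond$-step. Reading upwards, a labelling amounts to a free choice of one
element for each member of the conclusion and one element $v$ for each
$\Diamond$-step.

Label each proper attempt $\pi$ by giving $x_h$ to every copy of $\theta_h$ in its
conclusion, and a different new label to each $\Diamond$-step. Let $\bar y_\pi$ be
the new labels and $F_\pi$ the conjunction of the constraints. Apart from atoms
of $\cR$, these constraints are exactly the relational atoms that $\pi$ inherits
from its leaves. The output rule joins the attempts to the sequent of step~(iii).
Written with shared contexts, it is
\[
\frac{\cQ,\,\cR,\,F_\pi\vdash\Delta\qquad(\pi\text{ a proper attempt})}
     {\cQ,\,\cR\vdash\Delta}\;(r_\varphi)
\qquad\text{with the $\bar y_\pi$ fresh.}
\]

\item \textbf{The geometric axiom.}
Read off from $r_\varphi$ the sentence
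\[
G_\varphi\;:=\;\forall\bar x\,\Bigl(\cR\to
\bigvee_{\pi\text{ a proper attempt}}\exists\bar y_\pi\,F_\pi\Bigr).
\]
\end{enumerate}

Attempts that differ only in the order of their steps give the same disjunct up
to renaming, and it does not matter whether one or all of them are kept.

\section{Examples}\label{sec:examples}

\begin{example}
The NNF of $\Diamond\Box p\to\Box\Diamond p$ is
$\Box\Diamond\neg p\vee\Box\Diamond p$. Step~(iii) gives
$xRy,\,xRz\vdash y:\Diamond\neg p,\,z:\Diamond p$. An attempt consists of the leaf
$t:\neg p,\,w:p$ and two $\Diamond$-steps. As in \cite[Section 4]{DGP}, the output
is
\[
\forall x\forall y\forall z\,\bigl(xRy\wedge xRz\to
\exists t\exists w\,(yRt\wedge zRw\wedge t=w)\bigr).
\]
\end{example}

\begin{example}
The blocks of $\Box(q\to p)\to\Diamond p$ are $\Diamond(q\wedge\neg p)$ and
$\Diamond p$. Every attempt uses the first block, in which $q$ can only be paired
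with a dummy. So there is no proper attempt, and the output is equivalent to
$\bot$. Indeed, the empty valuation refutes the formula at every world.
\end{example}

\begin{example}\label{ex:copies}
The blocks of $\Box p\to\Diamond(p\wedge\Diamond p)$ are $\Diamond\neg p$ and
$\Diamond(p\wedge\Diamond p)$. Up to the order of steps there is one attempt, and
it uses the first block twice:
\begin{prooftree}
\AxiomC{$y:\neg p,\ z:p$}
\UnaryInfC{$x:\Diamond\neg p,\ z:p$}
\AxiomC{$y':\neg p,\ w:p$}
\UnaryInfC{$x:\Diamond\neg p,\ w:p$}
\UnaryInfC{$x:\Diamond\neg p,\ z:\Diamond p$}
\BinaryInfC{$x:\Diamond\neg p,\ x:\Diamond\neg p,\ z:p\wedge\Diamond p$}
\UnaryInfC{$x:\Diamond\neg p,\ x:\Diamond\neg p,\ x:\Diamond(p\wedge\Diamond p)$}
\end{prooftree}
The output simplifies to $\forall x\exists z\exists w\,(xRz\wedge zRw\wedge xRw)$.
If the two copies shared the label $y$, we would get
$\forall x\exists z\,(xRz\wedge zRz)$. This fails in $(\mathbb N,<)$, where the
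modal formula is valid. So the convention on fresh labels in step~(iv) is
necessary.
\end{example}

\section{Termination and soundness of MASSA}\label{sec:proof}

\subsection{Termination}

Steps (i) and (iii) are recursions on $\varphi$, and steps (iv) and (v) process
the list of attempts. So only the search in step~(ii) needs an argument. Let
$k\ge1$ be such that no block contains more than $k$ occurrences of the same
literal.

\begin{lemma}\label{lem:count}
The conclusion $\Gamma$ of any PIA-derivation has at most $(k+1)^n$ members.
\end{lemma}

\begin{proof}
Let $N_i$ be the number of leaves of the form $\neg p_i,\,p_i$, and put
$s_i=1+N_1+\dots+N_i$, so that $s_0=1$. The rules neither copy nor erase
literals. Hence $\Gamma$ contains $N_i$ copies of $p_i$ and $N_i$ copies of
$\neg p_i$, dummies included. Moreover $|\Gamma|=s_n$, since a leaf has two
members, a $\Diamond$-step preserves the number of members, and a $\wedge$-step
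turns $1+a$ and $1+b$ members into $1+a+b$.

By (H1), exactly $N_i$ members of $\Gamma$ contain $\neg p_i$, and exactly one
member is left that contains no negated variable. By (H2), $p_{i+1}$ can occur
only in that member and in the members containing one of
$\neg p_1,\dots,\neg p_i$. These are $s_i$ members in all. Thus
$N_{i+1}\le ks_i$, that is, $s_{i+1}\le(k+1)s_i$. It follows that
$s_n\le(k+1)^n$.
\end{proof}

\begin{proposition}\label{prop:termination}
There are finitely many PIA-derivations, and each can be continued to an attempt.
Hence the search in step~(ii) terminates and never gets stuck.
\end{proposition}

\begin{proof}
The $\wedge$-steps and $\Diamond$-steps of a PIA-derivation correspond one-to-one
to the symbols $\wedge$ and $\Diamond$ in its conclusion. By
Lemma~\ref{lem:count} there are at most $(k+1)^n|\varphi|$ of them, where
$|\varphi|$ is the length of $\varphi$. Since there are finitely many possible
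leaves and subformulas, there are finitely many PIA-derivations.

Every literal of $\varphi$ belongs to a leaf. So, by induction on $B$, every
subformula $B$ of a block belongs to the conclusion of some PIA-derivation. If a
PIA-derivation is not an attempt, then some member $A$ of its conclusion has a
parent $\Diamond A$, $A\wedge B$ or $B\wedge A$ in its block, and so one more step
can be applied. As the number of steps is bounded, any way of continuing ends in
an attempt.
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:derivation}
For each proper attempt $\pi$, the sequent $\cR,F_\pi\vdash\Theta$ is derivable
by $(\mathrm{Id}_=)$, $(\wedge)$ and $(\Diamond)$.
\end{lemma}

\begin{proof}
Label $\pi$ as in step~(iv). Replace each of its sequents $\Gamma$ by
$\cR,F_\pi\vdash\Delta$, where $\Delta$ is the set of labelled formulas that occur
in $\Theta$, in $\Gamma$, or on the path from $\Gamma$ down to the conclusion.
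Since $F_\pi$ contains all the constraints, the three kinds of step in
\eqref{eq:labelled} become instances of $(\mathrm{Id}_=)$, $(\wedge)$ and
$(\Diamond)$. (Succedents are sets, so the context of $(\wedge)$ may contain its
principal formula.) The conclusion becomes $\cR,F_\pi\vdash\Theta$.
\end{proof}

\begin{proposition}\label{prop:soundness}
A frame $(W,R)$ validates $\varphi$ if and only if it satisfies $G_\varphi$.
\end{proposition}

\begin{proof}
Step~(iii) preserves validity in both directions, so $\varphi$ is valid in the
frame if and only if $\cR\vdash\Theta$ is.

Suppose that $G_\varphi$ holds. Then every assignment to $\bar x$ satisfying $\cR$
extends to one satisfying some $F_\pi$. By Lemma~\ref{lem:derivation}, it makes a
member of $\Theta$ true under each valuation. So $\cR\vdash\Theta$ is valid.

Suppose now that $G_\varphi$ fails. Fix an assignment $g$ to $\bar x$ that
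satisfies $\cR$ but none of the disjuncts. For a multiset $\Lambda$ of subformulas
labelled by worlds, write $\der\Lambda$ if some proper PIA-derivation has a
labelling in $W$ whose constraints are true in the frame, and whose conclusion
consists of $\Lambda$ together with any number of copies of the labelled blocks
$g(x_h):\theta_h$. Then $\der\varnothing$ fails. Indeed, a derivation witnessing
it would be a proper attempt $\pi$, and the worlds at its $\Diamond$-steps would
witness $\exists\bar y_\pi F_\pi$ under $g$. Define
\[
V(p)\;:=\;\{\,w\in W\mid \der(w:a)
\text{ for every occurrence $a$ of $p$ in $\varphi$}\,\}.
\]

\emph{Claim. If a subformula $A$ of a block is true at $w$ under $V$, then there
is a $\Lambda$ such that $\der(w:A,\Lambda)$ holds and $\der\Lambda$ fails. If $A$
contains no negated variable, one can take $\Lambda=\varnothing$.}

We argue by induction on $A$.
\begin{itemize}
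\item $A$ is an occurrence of $p$. Then $w\in V(p)$, so $\der(w:A)$. Take
$\Lambda=\varnothing$.
\item $A$ is an occurrence of $\neg p$. Then $w\notin V(p)$, so $\der(w:a)$ fails
for some occurrence $a$ of $p$ in $\varphi$. Take $\Lambda=\{w:a\}$. The leaf
$w:A,\,w:a$ witnesses $\der(w:A,\Lambda)$.
\item $A=\Diamond B$. Then $B$ is true at some $v$ with $wRv$. Keep the $\Lambda$
given for $B$ at $v$, and apply a $\Diamond$-step.
\item $A=B\wedge C$. By (H1), one conjunct, say $C$, contains no negated variable,
so $\der(w:C)$. Keep the $\Lambda$ given for $B$ at $w$, and apply a
$\wedge$-step.
\end{itemize}
This proves the claim.

By definition, $\der(g(x_h):\theta_h,\Lambda)$ implies $\der\Lambda$. So the claim
shows that no $\theta_h$ is true at $g(x_h)$ under $V$. Thus $g$ and $V$ refute
$\cR\vdash\Theta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a definite analytic inductive formula. Then MASSA, as described
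in Section~\ref{sec:massa}, terminates successfully on $\varphi$, and:
\begin{enumerate}[(a)]
\item its output $r_\varphi$ is a geometric rule, with geometric axiom
$G_\varphi$;
\item it yields a cut-free derivation of ${}\vdash x:\varphi$ in G3K extended
with $r_\varphi$, consisting, from the root upwards, of the Skeleton steps, one
application of $r_\varphi$, and the PIA steps;
\item $G_\varphi$ is a first-order correspondent of $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:termination} gives successful termination. It also shows
that the disjunction in $G_\varphi$ is finite, which gives (a). For (b), apply
$r_\varphi$ to the derivations of Lemma~\ref{lem:derivation}. This is allowed
because no $\bar y_\pi$ occurs in $\cR\vdash\Theta$. Then conclude with the
derivation of step~(iii). Part (c) is Proposition~\ref{prop:soundness}.
\end{proof}

\begin{remark}
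The bound in Lemma~\ref{lem:count} is attained for all $n,k\ge1$. Write $p^k$ for
the conjunction of $k$ copies of $p$. Take the disjunction of
$\Diamond\bigwedge_j p_j^k$ and the formulas
$\Diamond(\neg p_i\wedge\bigwedge_{j>i}p_j^k)$ for $1\le i\le n$, omitting the
empty conjunction. In every attempt for this formula, $N_{i+1}=ks_i$ for all
$i<n$.
\end{remark}

\section{Extending the argument}\label{sec:extending}

\subsection{Constants}

The proof also covers blocks containing $\top$ and $\bot$. For each occurrence of
$\top$ in $\varphi$, add a proper leaf consisting of that occurrence alone, with
no constraint. This leaf has one member and no literal, so the count in
Lemma~\ref{lem:count} is unchanged. In Lemma~\ref{lem:derivation} it becomes the
initial sequent $\bot_L$ of G3K, and in the claim it allows
$\Lambda=\varnothing$. Treat $\bot$ as a last variable that is never negated. No
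proper leaf contains it, so $V$ gives it the empty set, as required.

\subsection{Cyclic dependencies}

Lemma~\ref{lem:derivation} and Proposition~\ref{prop:soundness} use neither (H2)
nor the finiteness of the set of attempts. So a formula satisfying
Definition~\ref{def:ai} except for (H2) still corresponds to $G_\varphi$, although
the disjunction may now be countably infinite. Even if the search runs forever on
such an input, it enumerates the disjuncts of the correct frame condition. This
agrees with the known fixed-point correspondents for PIA conditions \cite{vB}.

\section{Conclusions}\label{sec:conclusions}

\paragraph{Main contributions.}
Theorem~\ref{thm:main} is due to \cite{DG,DGP}; our contribution is the proof. It
reduces the theorem to the count in Lemma~\ref{lem:count} and the four-case
induction in Proposition~\ref{prop:soundness}. It also gives a sharp bound on the
sequents in the search, and it separates the two hypotheses: (H1) makes the
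output correct, and (H2) is needed only to make it finite.

\paragraph{Related work.}
The ingredients have well-known ancestors. Minimal valuations go back to
Sahlqvist \cite{Sahlqvist} and van Benthem. For inductive formulas, Goranko and
Vakarelov \cite{GV} compute them by recursion along the dependency order. The
view of PIA conditions as generalized Horn clauses is van Benthem's \cite{vB}.
Our valuation adapts the description, by van Emden and Kowalski \cite{vEK}, of the
least model of a Horn program as its set of derivable atoms. Interpreting atoms
by cut-free derivability is also familiar from Okada's completeness proofs
\cite{Okada}. The identity $|\Gamma|=s_n$ is the usual count of vertices and edges
for multiplicative proof nets \cite{DR}, and the finiteness of the set of attempts
parallels the unfolding of a nonrecursive Datalog program into a finite union of
conjunctive queries \cite{AHV}. Analytic inductive axioms were introduced in
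\cite{GMPTZ}, and cut-free derivations of them in display calculi are constructed
in \cite{CGPT}.

\paragraph{Future prospects.}
An extension of MASSA to inductive formulas that are not analytic is sketched
through examples in \cite[Section 7]{DGP}, and display calculi for such axioms are
developed in \cite{Inception}. We have not treated that extension. It would be
interesting to know whether a valuation defined by derivability also proves it
correct.

\begin{thebibliography}{99}

\bibitem{AHV} S.~Abiteboul, R.~Hull, and V.~Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

\bibitem{vB} J.~van Benthem.
Minimal predicates, fixed-points, and definability.
\emph{Journal of Symbolic Logic}, 70(3):696--712, 2005.

\bibitem{CGPT} J.~Chen, G.~Greco, A.~Palmigiano, and A.~Tzimoulis.
Syntactic completeness of proper display calculi. arXiv:2102.11641, 2021.

\bibitem{CP} W.~Conradie and A.~Palmigiano.
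Algorithmic correspondence and canonicity for distributive modal logic.
\emph{Annals of Pure and Applied Logic}, 163(3):338--376, 2012.

\bibitem{DR} V.~Danos and L.~Regnier.
The structure of multiplicatives.
\emph{Archive for Mathematical Logic}, 28:181--203, 1989.

\bibitem{DG} A.~De Domenico and G.~Greco.
Algorithmic correspondence and analytic rules.
In \emph{Advances in Modal Logic}, volume~14, 2022. arXiv:2203.14147.

\bibitem{DGP} A.~De Domenico, G.~Greco, and A.~Palmigiano.
Algorithmic correspondence and analytic rules.
Preprint, extended version of \cite{DG}.

\bibitem{Inception} A.~De Domenico, G.~Greco, and A.~Palmigiano.
Inception display calculi. arXiv:2605.17175, 2026.

\bibitem{vEK} M.~H. van Emden and R.~A. Kowalski.
The semantics of predicate logic as a programming language.
\emph{Journal of the ACM}, 23(4):733--742, 1976.

\bibitem{GO} D.~M. Gabbay and H.~J. Ohlbach.
Quantifier elimination in second-order predicate logic.
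In \emph{Principles of Knowledge Representation and Reasoning (KR'92)}, 1992.

\bibitem{GV} V.~Goranko and D.~Vakarelov.
Elementary canonical formulae: extending Sahlqvist's theorem.
\emph{Annals of Pure and Applied Logic}, 141:180--217, 2006.

\bibitem{GMPTZ} G.~Greco, M.~Ma, A.~Palmigiano, A.~Tzimoulis, and Z.~Zhao.
Unified correspondence as a proof-theoretic tool.
\emph{Journal of Logic and Computation}, 28(7):1367--1442, 2018.

\bibitem{Negri} S.~Negri.
Proof analysis in modal logic.
\emph{Journal of Philosophical Logic}, 34:507--544, 2005.

\bibitem{Okada} M.~Okada.
A uniform semantic proof for cut-elimination and completeness of various first
and higher order logics.
\emph{Theoretical Computer Science}, 281:471--498, 2002.

\bibitem{Sahlqvist} H.~Sahlqvist.
Completeness and correspondence in the first and second order semantics for modal
logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages
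110--143. North-Holland, 1975.

\end{thebibliography}
\end{document}
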